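# A Short Proof of Strict Dissipativity for Convex Time-Varying Receding-Horizon Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon games control competing agents by solving a finite-horizon game at every time step. Erdin, Hall & Faulwasser (2026) consider potential games with linear time-varying dynamics, bounded data, uniformly positive definite quadratic costs and compact convex constraints. They derive time-varying strict dissipativity from an optimality condition (invertible dynamics, affine state constraints, bounded non-degenerate multipliers) and a Slater-like condition. We prove this theorem by adding three inequalities and applying a rescaling that turns any storage function into a strict one. Under cheap reachability and local controllability within the constraints, we also give a direct proof of $\mathbb P$-practical asymptotic stability. For initial times no smaller than the controllability horizon, the rescaling makes the optimality and Slater-like conditions unnecessary for this stability result.

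## 1 Introduction

When self-interested agents share a resource, a natural control scheme is to compute an equilibrium over a finite horizon, apply its first input and repeat. Such receding-horizon games (RHGs) are used, for example, in demand-side management (Hall et al., 2022). If the game has a potential (Monderer & Shapley, 1996), its variational equilibrium solves a single optimal control problem. The closed loop is then an economic model predictive controller, whose stability analysis rests on strict dissipativity (Grüne, 2013; Grüne & Pirkelmann, 2020).

For convex problems, storage functions are usually obtained from multipliers. Diehl et al. (2011) and Damm et al. (2014) do this at a steady state, Li & Guglielmi (2023) treat steady states on the boundary of the constraints, and Grüne et al. (2018) treat unconstrained time-varying problems. The constrained time-varying case is the main theorem of Erdin et al. (2026). Their proof sets up an auxiliary convex programme and its dual at each time. It verifies the Karush-Kuhn-Tucker (KKT) conditions of that programme and then expands its Lagrangian to second order.

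This paper separates dissipativity from strictness. For linear dynamics and strongly convex costs, strictness comes from rescaling the storage function about the optimal trajectory (Lemma 1). Only the non-strict inequality remains to be proved, and it is the sum of three inequalities read off from the hypotheses (Theorem 1). No auxiliary programme, KKT theorem or derivative of the input constraints is needed.

The proof of Theorem 1 is complete in Section 4. Since Lemma 1 also applies to non-smooth storage functions, it shortens the subsequent stability analysis as well. Under local controllability, and after an initial interval, it gives strict dissipativity without multipliers (Proposition 1). Adding cheap reachability, we obtain practical stability from one Lyapunov function (Theorem 2).

Several ingredients are classical. Adding optimality and complementarity inequalities is the sufficiency argument of Mangasarian (1966), and Li & Guglielmi (2023) use it for steady-state dissipativity. Lemma 1 applies the usual proof of quadratic growth of strongly convex functions to a dissipation inequality, in the spirit of the value-loss method (McKenzie, 1976). Storage functions defined by optimal costs go back to Willems (1972), and Müller et al. (2015a,b) combine them with controllability at steady states. Rotated costs and the splicing of trajectories are standard in economic model predictive control (Grüne, 2013; Grüne & Pirkelmann, 2020).

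Section 2 describes the game and Section 3 its centralised form. Section 4 proves the dissipativity theorem, Section 5 treats the closed loop, and Section 6 concludes.

## 2 Problem Statement and Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, and let $\|\cdot\|$ be the Euclidean norm. Each agent $v\in\{1,\dots,M\}$ has dynamics $x^v_{t+1}=A^v_tx^v_t+B^v_tu^v_t$ and stage cost

$$\ell^v_t(x,u)=\sum_{i=1}^M\Big((x^v)^\top Q^{v,i}_tx^i+(u^v)^\top R^{v,i}_tu^i\Big)+q^v_tx^v+r^v_tu^v .$$

All matrices and vectors are bounded uniformly in $t$. Symbols without an agent index denote stacked quantities. We write $z=(x,u)$ and $f_t(z)=A_tx+B_tu$.

The agents share the compact convex constraint sets

$$\mathbb X=\{x\in\mathbb R^n: g_x(x)\le0\},\qquad \mathbb U=\{u\in\mathbb R^m: g_u(u)\le 0\},$$

and we put $g(z)=(g_x(x),g_u(u))$. A finite or infinite trajectory of the dynamics is *admissible* if all its states lie in $\mathbb X$ and all its inputs in $\mathbb U$. In the RHG, each agent minimises the sum of its next $N$ stage costs subject to these constraints, and the first input of the resulting equilibrium is applied.

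## 3 Potential Games

**Assumption 1 (Symmetric coupling).** For all $t$ and $i\neq j$, $Q^{i,j}_t=(Q^{j,i}_t)^\top$ and $R^{i,j}_t=(R^{j,i}_t)^\top$.

This is a standing assumption. Let $Q_t$ have diagonal blocks $Q_t^{v,v}$ and off-diagonal blocks $\frac12Q^{v,i}_t$, and define $R_t$ likewise. The stage potential

$$p_t(x,u)=x^\top Q_tx+u^\top R_tu+q_tx+r_tu$$

has the same gradient as $\ell_t^v$ with respect to $(x^v,u^v)$. As in Erdin et al. (2026), we study the RHG that selects the variational equilibrium, that is, the solution of

$$\min\Big\{\sum_{k=t}^{t+N-1}p_k(z_k)\;:\;\text{admissible trajectories with } x_t=x\Big\}.\tag{$\mathscr P_N$}$$

The infinite-horizon version is denoted by $(\mathscr P_\infty)$.

**Assumption 2 (Strong convexity and uniqueness).** There is $c>0$ with $Q_t,R_t\succeq cI$ for all $t$, and $(\mathscr P_\infty)$ has a unique optimal trajectory $z^*=(x^*,u^*)$.

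The shifted stage potential is $\hat p_t(z)=p_t(z)-p_t(z^*_t)$. Replacing a finite piece of $z^*$ cannot lower the cost. Hence

$$\sum_{k=s}^{t-1}\hat p_k(z_k)\ge0\quad\text{for every admissible trajectory with }x_s=x_s^*,\ x_t=x_t^*.\tag{1}$$

## 4 Verification of Strict Dissipativity

**Definition 1 (Time-varying strict dissipativity).** Problem $(\mathscr P_N)$ is time-varying strictly dissipative with respect to $z^*$ and $\hat p_t$ if there are $\alpha\in\mathcal K_\infty$ and functions $\Lambda_t:\mathbb R^n\to\mathbb R$, bounded below uniformly in $t$, such that

$$\Lambda_{t+1}(f_t(z))-\Lambda_t(x)\le\hat p_t(z)-\alpha(\|z-z^*_t\|)\tag{2}$$

for all $t\in\mathbb N$ and $z=(x,u)\in\mathbb X\times\mathbb U$.

The hypotheses of the theorem refer to multipliers, which we now define. For invertible $A_t$ and affine $g_x(x)=Gx-h$, put

$$\tilde g_t(y,u)=\big(g_x(A_t^{-1}(y-B_tu)),\,g_u(u)\big),$$

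so that $\tilde g_t(x^*_{t+1},u^*_t)=g(z^*_t)$.

**Definition 2 (Multiplier).** A multiplier for $z^*$ consists of a number $\eta_0\ge0$ and vectors $\lambda_{t+1}$ and $\mu_t=(\vartheta_t,\zeta_t)$, $t\in\mathbb N$, with $(\eta_0,\lambda_1)\ne0$, such that:

- **(M1)** $\mu_t\ge0$ and $\mu_t^\top g(z^*_t)=0$ for $t\ge0$.
- **(M2)** $\lambda_t=A_t^\top\lambda_{t+1}+\eta_0\nabla_xp_t(z^*_t)+A_{t-1}^{-\top}G^\top\vartheta_{t-1}$ for $t\ge1$.
- **(M3)** For $t\ge 0$, the input $u^*_t$ minimises $\eta_0p_t(x^*_t,u)+\lambda_{t+1}^\top f_t(x^*_t,u)+\mu_t^\top\tilde g_t(x^*_{t+1},u)$ over $u\in\mathbb U$.

The next two assumptions are those of Erdin et al. (2026).

**Assumption 3 (Optimality condition).**

- (i) Every $A_t$ is invertible.
- (ii) $g_x(x)=Gx-h$ is affine and $g_u$ is twice differentiable.
- (iii) The multiplier of $z^*$ is non-degenerate: $\eta_0\neq0$.
- (iv) It satisfies $\sup_t\|\lambda_t\|<\infty$ and $\sup_t\|\vartheta_t\|<\infty$.

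**Assumption 4 (Slater-like condition).** For every $t$ there is $\check z_t$ with $g(\check z_t)<0$ and $f_t(\check z_t)=x^*_{t+1}$.

Conditions (iii) and (iv) are hypotheses about a given multiplier, so (M1)–(M3) are available without invoking a minimum principle. If one reads (iii) and (iv) only as restrictions on whichever multipliers exist, existence must also be shown. Appendix A does this for completeness, and Assumption 4 is used nowhere else.

We first show that strictness is automatic.

**Lemma 1 (Rescaling).** *Let Assumption 2 hold. Fix $t$, $z=(x,u)$ and $\theta\in(0,1)$, and put $z^\theta=(x^\theta,u^\theta)=z^*_t+\theta(z-z^*_t)$. Suppose that real-valued functions $S_t,S_{t+1}$ satisfy*

$$S_{t+1}(f_t(z^\theta))-S_t(x^\theta)\le\hat p_t(z^\theta).\tag{3}$$

*Then the functions $S^\theta_k(y)=\theta^{-1}S_k\big(x^*_k+\theta(y-x^*_k)\big)$ satisfy*

$$S^\theta_{t+1}(f_t(z))-S^\theta_t(x)\le\hat p_t(z)-(1-\theta)c\|z-z^*_t\|^2 .$$

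**Proof.** Linearity gives $f_t(z^\theta)=x^*_{t+1}+\theta(f_t(z)-x^*_{t+1})$. Strong convexity and $\hat p_t(z_t^*)=0$ give $\hat p_t(z^\theta)\le\theta\hat p_t(z)-\theta(1-\theta)c\|z-z^*_t\|^2$. Insert both into (3) and divide by $\theta$. ∎

We can now prove the main theorem of Erdin et al. (2026).

**Theorem 1.** *Let Assumptions 2, 3 and 4 hold and let $N\in\mathbb N$. Then $(\mathscr P_N)$ is time-varying strictly dissipative with respect to $z^*$ and $\hat p_t$. One may take $\alpha(r)=cr^2$ and storage functions that vanish at $x^*_t$ and are Lipschitz uniformly in $t$.*

**Proof.** Divide the multiplier by $\eta_0>0$, so that $\eta_0=1$. Define

$$\pi_t=\nabla_xp_t(z^*_t)+A_t^\top\lambda_{t+1},\qquad\Lambda_t(x)=-\pi_t^\top(x-x^*_t).\tag{4}$$

With $\nu_t=A_t^{-\top}G^\top\vartheta_t$, condition (M2) reads $\pi_{t+1}=\lambda_{t+1}-\nu_t$.

Fix $z=(x,u)\in\mathbb X\times\mathbb U$. Write $\Delta x=x-x^*_t$, $\Delta u=u-u^*_t$ and $\xi=\zeta_t^\top(g_u(u)-g_u(u^*_t))$. Then

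$$\begin{aligned}
p_t(x,u)-p_t(x^*_t,u)&\ \ge\ \pi_t^\top\Delta x-\lambda_{t+1}^\top A_t\Delta x,\\
p_t(x^*_t,u)-p_t(x^*_t,u^*_t)&\ \ge\ -(\lambda_{t+1}-\nu_t)^\top B_t\Delta u-\xi,\\
0&\ \ge\ \nu_t^\top A_t\Delta x+\xi .
\end{aligned}$$

The first line is convexity in $x$, since $\nabla_xp_t$ does not depend on $u$. The second is (M3). The third is $0\ge\mu_t^\top(g(z)-g(z^*_t))$, which holds by (M1). Their sum is

$$\hat p_t(z)\ \ge\ \pi_t^\top\Delta x-\pi_{t+1}^\top(A_t\Delta x+B_t\Delta u)\ =\ \Lambda_{t+1}(f_t(z))-\Lambda_t(x).$$

This holds on the convex set $\mathbb X\times\mathbb U$, and so also at $z^\theta$. By (4), $\Lambda^\theta_t=\Lambda_t$. Lemma 1 with $\theta\downarrow0$ therefore gives (2) with $\alpha(r)=cr^2$.

Finally, $L=\sup_t\|\pi_t\|$ is finite, because the data, $z^*_t$ and $\lambda_t$ are bounded. Inequality (2) evaluates the storage functions only on the bounded set $K=\mathbb X\cup\bigcup_tf_t(\mathbb X\times\mathbb U)$. Replacing $\Lambda_t$ by $\max\{\Lambda_t,-L\operatorname{diam}K\}$ changes nothing on $K$ and gives a uniform lower bound on $\mathbb R^n$. ∎

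**Remark 1.** For $t\ge1$, the storage function of Erdin et al. (2026) reduces to (4) by (M1) and (M2), so the function itself is theirs. The form (4) shows that its Lipschitz constant needs no uniform bound on $A_t^{-1}$ or $\vartheta_t$. The differentiability of $g_u$ is not used either.

## 5 Verification of Closed-Loop Stability

Erdin et al. (2026) deduce stability from their theorem through turnpike properties, continuity of two value functions and the results of Grüne & Pirkelmann (2020). We give a direct argument from their two remaining assumptions. Write $|x|_t=\|x-x^*_t\|$.

**Assumption 5 (Cheap reachability).** There is $E\ge0$ such that, for all $t$, $N$ and $x\in\mathbb X$, some admissible trajectory with $x_t=x$ satisfies $\sum_{k=t}^{t+N-1}\hat p_k(z_k)\le E$.

In particular, $(\mathscr P_N)$ is always feasible. By compactness and strong convexity it has a unique solution, so the closed loop is well defined on $\mathbb X$.

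**Assumption 6 (Local controllability).** There are $\tau\ge1$, $\delta_c>0$ and $\gamma_c\in\mathcal K_\infty$ with the following property. For all $t$ and all $x,y\in\mathbb X$ with $\delta=\max\{|x|_t,|y|_{t+\tau}\}\le\delta_c$, some admissible trajectory joins $x_t=x$ to $x_{t+\tau}=y$ and satisfies $|\hat p_k(z_k)|\le\gamma_c(\delta)$ at each of its $\tau$ steps.

We call such a trajectory a *bridge*. We require explicitly that bridges respect the state constraints, which Erdin et al. (2026) leave implicit.

Define the rotated stage potential by $\tilde p_t(z)=\hat p_t(z)+\Lambda_t(x)-\Lambda_{t+1}(f_t(z))$. All we need from the storage function is that, for some $a>0$, $\gamma_\Lambda\in\mathcal K_\infty$ and all $t\ge t_0$,

$$\begin{aligned}\tilde p_t(z)&\ge a\|z-z^*_t\|^2&&\text{for }z\in\mathbb X\times\mathbb U\text{ with }f_t(z)\in\mathbb X,\\ |\Lambda_t(x)|&\le\gamma_\Lambda(|x|_t)&&\text{for }x\in\mathbb X.\end{aligned}\tag{5}$$

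Theorem 1 provides (5) with $t_0=0$. Lemma 1 also provides it without multipliers.

**Proposition 1.** *Under Assumptions 2 and 6, there are functions $\Lambda_t:\mathbb X\to\mathbb R$, $t\ge\tau$, satisfying (5) with $t_0=\tau$.*

**Proof.** Let $J_t(x)$ be the infimum of $\sum_{k\ge t}\hat p_k(z_k)$ over admissible trajectories that start at $x_t=x$ and eventually coincide with $z^*$. For $t\ge\tau$ and $x\in\mathbb X$ with $|x|_t\le\delta_c$, we have

$$|J_t(x)|\le\tau\gamma_c(|x|_t).$$

For the upper bound, take a bridge from $x$ to $x^*_{t+\tau}$. For the lower bound, precede any competitor by a bridge from $x^*_{t-\tau}$ to $x$ and apply (1).

Choose $\theta\in(0,1)$ with $\theta\operatorname{diam}\mathbb X\le\delta_c$. Let $z\in\mathbb X\times\mathbb U$ with $f_t(z)\in\mathbb X$. By convexity, $z^\theta$ is an admissible step, and its two states lie within $\delta_c$ of $x^*_t$ and $x^*_{t+1}$. Concatenating trajectories gives

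$$J_t(x^\theta)\le\hat p_t(z^\theta)+J_{t+1}(f_t(z^\theta)),$$

which is (3) for $S=-J$. By Lemma 1, $\Lambda_t=S_t^\theta$ satisfies (5) with $a=(1-\theta)c$ and $\gamma_\Lambda(r)=\theta^{-1}\tau\gamma_c(\theta r)$. ∎

**Theorem 2.** *Let Assumptions 2, 5 and 6 hold. Put $t_0=0$ if Assumptions 3 and 4 also hold, and $t_0=\tau$ otherwise. Then there are $\beta\in\mathcal{KL}$, $N_0\in\mathbb N$ and numbers $\rho_N\to0$ with the following property. For each $N\ge N_0$, the closed loop has a forward invariant family of sets $\mathbb P_t$, $t\ge t_0$, with*

$$x_t^*\in\mathbb P_t\subseteq\{x\in\mathbb X:|x|_t\le\rho_N\},$$

*and every closed-loop trajectory started in $\mathbb X$ at a time $t\ge t_0$ satisfies*

$$|x_{t+k}|_{t+k}\le\beta(|x_t|_t,k)\qquad\text{whenever }x_{t+k}\notin\mathbb P_{t+k}.$$

**Proof.** Take $\Lambda_t$ as in (5). Call the sum of $\tilde p_k$ along a trajectory its *rotated cost*. It has non-negative terms and differs from the sum of $\hat p_k$ only by the storage at the two end points. Thus:

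- $z^*$ has rotated cost zero;
- a bridge has rotated cost at most $\omega(\delta)=\tau\gamma_c(\delta)+2\gamma_\Lambda(\delta)$;
- a solution of $(\mathscr P_N)$ has rotated cost at most $C_0=E+2\gamma_\Lambda(\operatorname{diam}\mathbb X)$.

Let $W_t(x)$ be the infimum of the rotated cost over infinite admissible trajectories with $x_t=x$.

*Step 1: bounds.* If $|x|_t\le\delta_c$, a bridge to $x^*$ gives $W_t(x)\le\omega(|x|_t)$. For arbitrary $x\in\mathbb X$, the solution of $(\mathscr P_N)$ with $N>C_0/(a\delta_c^2)$ comes within $\delta_c$ of $x^*$, by (5). Hence $W_t(x)\le C_1:=C_0+\omega(\delta_c)$. With $\alpha_2(r)=\omega(r)+C_1r/\delta_c$ we obtain

$$a|x|_t^2\le W_t(x)\le\alpha_2(|x|_t).\tag{6}$$

*Step 2: decrease.* Put

$$\delta_N=\Big(\frac{C_0+C_1+1}{a(N-\tau)}\Big)^{1/2},$$

and choose $N_0>\tau$ with $\delta_{N_0}\le\delta_c$. Let $N\ge N_0$ and let $(z_j)$ solve $(\mathscr P_N)$ from $x_t=x$. For $\sigma\in(0,1]$, let $(z'_j)$ be an infinite admissible trajectory from the same point with rotated cost at most $W_t(x)+\sigma$. By (5),

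$$a\sum_{k=t}^{t+N-\tau-1}\big(|x'_k|_k^2+|x_{k+\tau}|_{k+\tau}^2\big)\le C_1+1+C_0 .$$

So for some $k$ in this range, both distances are at most $\delta_N$.

Follow $(z'_j)$ until time $k$, take a bridge to $x_{k+\tau}$, and then follow $(z_j)$. This trajectory is admissible and has the same end points as $(z_j)$. Optimality of $(z_j)$ therefore gives

$$\sum_{j=t}^{k+\tau-1}\tilde p_j(z_j)\le W_t(x)+\sigma+\omega(\delta_N).$$

On the other hand, following $(z_j)$ from time $t+1$ to time $k+\tau$ and then taking a bridge to $x^*$ gives

$$W_{t+1}(x_{t+1})\le\sum_{j=t+1}^{k+\tau-1}\tilde p_j(z_j)+\omega(\delta_N).$$

Combine the two bounds and let $\sigma\downarrow0$. Since $x_{t+1}$ is the closed-loop successor of $x_t$, the closed loop satisfies

$$W_{t+1}(x_{t+1})\le W_t(x_t)-a|x_t|_t^2+\varepsilon_N,\qquad\varepsilon_N=2\omega(\delta_N)\to0.\tag{7}$$

*Step 3: stability.* Put $r_N=(2\varepsilon_N/a)^{1/2}$ and $b_N=\alpha_2(r_N)+\varepsilon_N$. Define

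$$\mathbb P_t=\{x\in\mathbb X:W_t(x)\le b_N\},\qquad\rho_N=(b_N/a)^{1/2}.$$

The stated inclusions follow from (6). If $|x_t|_t\le r_N$, then (6) and (7) give $x_t\in\mathbb P_t$ and $x_{t+1}\in\mathbb P_{t+1}$. Otherwise, (7) shows that $W$ decreases by at least $\frac a2|x_t|_t^2$. The family $\mathbb P_t$ is therefore forward invariant.

Suppose $x_{t+k}\notin\mathbb P_{t+k}$, and put $r=|x_t|_t$. By invariance, the second case occurs at all times $t,\dots,t+k$, so

$$\frac a2\sum_{j=0}^k|x_{t+j}|_{t+j}^2\le W_t(x_t)\le\alpha_2(r).$$

Choose $j$ giving the smallest term of this sum. Then

$$a|x_{t+k}|^2_{t+k}\le W_{t+k}(x_{t+k})\le W_{t+j}(x_{t+j})\le\alpha_2\bigg(\sqrt{\frac{2\alpha_2(r)}{a(k+1)}}\bigg).$$

Define $\beta\in\mathcal{KL}$ by setting $a\beta(r,k)^2$ equal to the right-hand side. ∎

**Remark 2.** Strong convexity alone does not give dissipativity. Take $x_{t+1}=x_t$, $p_t=x^2+u^2$, $\mathbb X=\mathbb U=[-2,2]$ and the fixed initial state $x_0=1$, so that $z_t^*=(1,0)$. At $z=(0,0)$, inequality (2) forces $\Lambda_{t+1}(0)\le\Lambda_t(0)-1$, which rules out a uniform lower bound. Here both Assumption 3(iv) and Assumption 6 fail.

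## 6 Conclusion

For linear time-varying dynamics, convex constraints and uniformly strongly convex costs, dissipativity implies strict dissipativity by a rescaling. The theorem of Erdin et al. (2026) then follows by adding three inequalities.

The same rescaling addresses their question of obtaining dissipativity without strong duality, in the case of locally controllable systems and times $t\ge\tau$. With cheap reachability, this gives practical stability from those times on, even for singular $A_t$ and non-affine convex state constraints. Linearity of the dynamics and the existence of a potential remain essential to our arguments.

## A Existence of Multipliers

We show that Assumptions 2, 3(i)–(ii) and 4 yield a multiplier. The argument is the standard reduction to finite horizons (see Blot & Hayek, 2014). We take $\zeta_t=0$ and write $h_t(y,u)=g_x(A_t^{-1}(y-B_tu))$, which is affine.

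Fix $T\ge1$. Consider all sequences with $x_0=x_0^*$, $x_T=x^*_T$, free intermediate states and $u_0,\dots,u_{T-1}\in\mathbb U$. Let $\mathcal C$ be the set of triples $(\rho,(e_t)_{t<T},(w_t)_{t<T})$ for which some such sequence satisfies

$$\rho\ge\sum_{t<T}\hat p_t(z_t),\qquad e_t=f_t(z_t)-x_{t+1},\qquad w_t\ge h_t(x_{t+1},u_t).$$

The set $\mathcal C$ is convex and contains the origin. By (1), it contains no point $(\rho,0,0)$ with $\rho<0$. A supporting hyperplane at the origin therefore gives $\eta_0\ge0$, $\lambda_{t+1}$ and $\vartheta_t\ge0$, not all zero, such that

$$\sum_{t<T}\Big(\eta_0\hat p_t(z_t)+\lambda_{t+1}^\top(f_t(z_t)-x_{t+1})+\vartheta_t^\top h_t(x_{t+1},u_t)\Big)\ge0$$

for all these sequences. Evaluating at $z^*$ gives (M1) for $t<T$ and shows that $z^*$ minimises the sum. Varying one state gives (M2) for $1\le t<T$, and varying one input gives (M3) for $t<T$.

By Assumption 4, $h_t(x^*_{t+1},\check u_t)=g_x(\check x_t)<0$. Testing (M3) with $\check u_t$, and solving (M2) for $\lambda_{t+1}$, we find

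$$\|\vartheta_t\|\le K_t(\eta_0+\|\lambda_{t+1}\|),\qquad\|\lambda_{t+1}\|\le K_t(\eta_0+\|\lambda_t\|+\|\vartheta_{t-1}\|),$$

for $0\le t<T$ and $1\le t<T$ respectively, with $K_t$ independent of $T$. By induction, each $\lambda_{t+1}$ and $\vartheta_t$ is bounded by a $T$-independent multiple of $\eta_0+\|\lambda_1\|$. This number is therefore positive, and we normalise it to $1$. A diagonal subsequence as $T\to\infty$ converges to a multiplier. ∎
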